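# NECESSARY AND SUFFICIENT CONDITIONS FOR THE REGULARIZATION OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite system of constraints is called regular if the Kuhn–Tucker conditions hold at every local optimum of every differentiable objective function. The sets which can be described by a regular system are determined, both for $C^1$ constraints and for polynomial constraints. A closed semialgebraic set has a regular $C^1$ description exactly when all its normal cones are polyhedral. For fixed Archimedean polynomial constraints, an almost everywhere form of regularity is shown to be necessary and sufficient for generic polynomial objectives, of any given degree at least two, to have exact sum of squares certificates. With auxiliary variables, generic exactness is obtained on every compact semialgebraic set.

**1. Introduction.** The subject of this paper is the choice of constraint functions in the following problem.

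*Problem 1.* Maximize $f(x)$ over
$$S=\{x\in R^n: g_i(x)\le 0,\ i=1,\dots,m\}.$$

An equation is counted as two inequalities. Whether the Kuhn–Tucker conditions hold at a solution depends on the functions $g_i$, and not only on $S$. When the conditions fail, one would like to know whether the fault lies in the set or in its description. In the second case it could be repaired by appending redundant constraints. Such a repair must be made before the solution is known, so it should work at every point of $S$ and for every objective function.

In 1971, Gould and Tolle [13] identified the weakest qualification for a given system at a given point. The condition had been used as a sufficient one by Guignard [15].

THE THEOREM OF GOULD AND TOLLE. *The Kuhn–Tucker conditions hold at $x\in S$ for every objective function which is differentiable at $x$ and has a local maximum on $S$ there if and only if the gradients of the active constraints generate the polar of the cone of tangents to $S$ at $x$.*

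The system is then called *Lagrange regular* at $x$. In 1972 the same authors [14] asked whether regularity can be forced by finitely many additional constraints. In 1977, Agunwamba [2] treated this question at a prescribed point. Convex programs were regularized by Wolkowicz [26] and by Borwein and Wolkowicz [6]. For nonconvex problems, later work has verified the qualification for particular formulations [12], obtained a qualification by perturbing the set [5], or classified the failures in generic families [16].

A related question arises in polynomial optimization, where Lasserre's method [17] seeks multipliers which are sums of squares. In 2014, Nie [19], building on Scheiderer [22] and Marshall [18], proved that for Archimedean constraints the method terminates if linear independence, strict complementarity and second order sufficiency hold at each optimum. These hypotheses hold when the objective function and the constraints are both generic. In many models, however, the constraints are fixed and degenerate.

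The present paper solves the regularization problem at all points simultaneously. This is done for arbitrary closed sets with $C^1$ constraints, for semialgebraic sets with constraints of any smoothness, and for polynomial constraints. It is then shown that the condition of Gould and Tolle, imposed outside explicit exceptional sets, is exactly what fixed Archimedean constraints must satisfy for Lasserre's method to be exact for generic objectives. Finally, auxiliary variables which do not depend on the objective are shown to remove the need for even this condition.

**2. Notation and terminology.** Throughout, $S\subseteq R^n$ is nonempty and closed. The *normal cone* $N(x)$ at $x\in S$ is the polar of the cone of tangents $T(S,x)$. Equivalently, $v\in N(x)$ if and only if
$$\langle v,y-x\rangle\le o(|y-x|)\quad\text{as } y\to x \text{ in } S.$$
A normal $v$ is *proximal* if, for some $C\ge0$,
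$$\langle v,y-x\rangle\le C|y-x|^2\quad\text{for all } y\in S. \tag{2.1}$$
It is enough to check (2.1) for $y$ near $x$. The proximal normals at $x$ form a convex cone. Every normal at $x$ is a limit of proximal normals at points tending to $x$ [21, Chap. 6].

A *description* of $S$ is a finite system $g=(g_i)$ of differentiable functions on $R^n$ with $S=\{g\le0\}$. Every closed set has a $C^\infty$ description. Put
$$I(x)=\{i:g_i(x)=0\},\qquad K(x)=\operatorname{cone}\{\nabla g_i(x):i\in I(x)\}.$$
Always $K(x)\subseteq N(x)$, and Lagrange regularity at $x$ means equality.

DEFINITION 1. A description is *regular* if $K(x)=N(x)$ for every $x\in S$.

For a regular description, the Kuhn–Tucker points of $f$ are precisely the points at which no tangent direction is a direction of ascent.

A function $h$ is *valid* if $h\le0$ on $S$. It *realizes* $v$ at $x$ if $h(x)=0$ and $\nabla h(x)$ is a positive multiple of $v$. Suppose finitely many valid functions realize a set of generators of $N(x)$ at each $x\in S$. Appending them to any description then makes it regular.

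DEFINITION 2. $N$ is *steady along* a set $Y\subseteq S$ if the following hold at every $x\in Y$:

(a) for each $v\in N(x)$, $\operatorname{dist}(v,N(z))\to0$ as $z\to x$ in $Y$;

(b) for each $\varepsilon>0$ there is a neighborhood $U$ of $x$ such that
$$\langle v,y-z\rangle\le\varepsilon|v||y-z|\quad\text{for } z\in Y\cap U,\ v\in N(z),\ y\in S\cap U.$$

Condition (b) is a relative form of subsmoothness [3]. Along manifolds it is a one-sided Whitney condition of the kind used in [7].

DEFINITION 3. Let $S_0=S$, and obtain $S_{j+1}$ from $S_j$ by deleting all its relatively open subsets along which $N$ is steady. The set $S$ has *finite depth* if some $S_j$ is empty.

A set or map is *tame* if it is definable in a fixed o-minimal expansion of the real field. The reader may take this to mean semialgebraic. Put $\dim\emptyset=-1$. The following standard facts will be used [4], [8].

(T1) First order formulas in tame sets define tame sets. A tame family of nonempty sets has a tame selection. A tame family of finite sets has bounded cardinalities.

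(T2) For nonempty tame $A$, $\dim(\bar A\setminus A)<\dim A$. If a tame map onto $A$ has all fibers of dimension $e$, its domain has dimension $\dim A+e$. A tame subset of a tame $d$-manifold has dimension $d$ if and only if it has interior.

(T3) Let finitely many tame maps be given on a closed tame set $Z$ of dimension $d$, and let $k<\infty$. There is a closed tame $Z'\subseteq Z$ of smaller dimension such that $Z\setminus Z'$ is a $C^k$ submanifold of dimension $d$ on which the maps are $C^k$. In the semialgebraic case $k=\infty$ is allowed.

(T4) A semialgebraic set has the dimension of its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension. A semialgebraic function of one variable grows at most polynomially. A closed semialgebraic set is a finite union of sets with polynomial descriptions.

Algebraic sets are always real. If $V$ is one, "almost all points of $S\cap V$" means all points outside a semialgebraic set of dimension less than $\dim V$.

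For a polynomial description, let $Q$ be the set of polynomials $\sigma_0-\sum\sigma_ig_i$ in which the $\sigma_i$ are sums of squares. The description is *Archimedean* if $c-|x|^2\in Q$ for some constant $c$. For compact $S$ this can be arranged with one redundant constraint.

DEFINITION 4. A polynomial $f$ is *certified* if $\max_S f-f\in Q$.

This means that a relaxation of finite order in Lasserre's method has the exact value and attains it. Let $\mathcal P_r$ be the space of polynomials of degree at most $r$. A statement holds for *generic* $f\in\mathcal P_r$ if it holds outside a semialgebraic subset of smaller dimension.

**3. Statement of the theorems.** The first result makes no assumption on the closed set $S$.

THEOREM 1. *$S$ has a regular $C^1$ description if and only if $S$ has finite depth and there is an integer $\nu$ such that every $N(x)$ is generated by $\nu$ vectors.*

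COROLLARY 1. *A finite union of sets with regular $C^1$ descriptions has a regular $C^1$ description.*

Thus a disjunctive or complementarity problem with $C^1$ data, each of whose branches is regular, can be written as a single regular problem in the same variables.

For tame sets, the evident obstruction at a single point is the only one.

THEOREM 2. *Let $S$ be closed and tame.*

(i) *$S$ has a regular description if and only if every $N(x)$ is polyhedral. In that case some number $\nu$ of vectors suffices to generate each $N(x)$, and there are $n\nu$ valid $C^1$ functions which make any description regular.*

(ii) *For $2\le k<\infty$, $S$ has a regular $C^k$ description if and only if every $N(x)$ is polyhedral and every normal is proximal. Again $n\nu$ additional constraints suffice. If $S$ is semialgebraic, the same holds for $k=\infty$.*

Part (i) applies, for example, to every closed tame subset of the plane and to every closed tame curve. Polynomial constraints meet one further obstruction, which is algebraic.

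THEOREM 3. *Suppose $S$ has a polynomial description. It has a regular polynomial description if and only if*

(i) *every normal is proximal, and*

(ii) *for every irreducible algebraic set $V$, there are finitely many polynomial vector fields which generate $N(x)$ at almost all points of $S\cap V$.*

When $V$ is a point, (ii) says that $N(x)$ is polyhedral.

COROLLARY 2. *Every union of faces of a convex polyhedron has a regular polynomial description. This includes every set defined by linear constraints and linear complementarity constraints.*

The last two theorems concern multipliers which are sums of squares.

THEOREM 4. *Let $g$ be an Archimedean polynomial description of $S$, and let $r\ge2$. Generic $f\in\mathcal P_r$ are certified if and only if*
$$\dim\{x\in S:\ \dim N(x)=e,\ K(x)\ne N(x)\}<n-e,\qquad e=0,\dots,n. \tag{3.1}$$
*If (3.1) fails, there is a nonempty open set of $f\in\mathcal P_r$ which have a unique maximizer, violate the Kuhn–Tucker conditions there, and are not certified.*

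Every regular description satisfies (3.1). On the other hand, there are simple sets for which no polynomial description does (Remark 2). This obstruction disappears in a larger space.

THEOREM 5. *Every compact semialgebraic set $S$ is the projection of a compact algebraic set $B\subseteq R^n\times R^k$ with the following property. For every $r\ge1$ and generic $f\in\mathcal P_r$, the function $\max_Sf-f(x)$ agrees on $B$ with a sum of squares of polynomials.*

**4. Proofs of Theorems 1 and 2.** Gould and Tolle construct a function which realizes one normal at one point. The basic step here is to realize a whole field of normals by one function. Recall that a set is *locally closed* if it is closed in some open set.

LEMMA 4.1. *Let $\Omega$ be open and $h\in C^k(\Omega)$, $1\le k\le\infty$. There is a smooth $\chi>0$ on $\Omega$ such that $\chi h$, extended by zero, belongs to $C^k(R^n)$.*

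*Proof.* Take a locally finite smooth partition of unity $\{\psi_j\}$ with compact supports in $\Omega$. Choose $c_j>0$ so that the $C^{\min(j,k)}$ norm of $c_j\psi_jh$ is at most $2^{-j}$, and put $\chi=\sum c_j\psi_j$. ∎

Let $Z\subseteq S$. A continuous field $v:Z\to R^n$ is *strict at* $x\in Z$ if for every $\varepsilon>0$ there is a neighborhood $U$ of $x$ with
$$\langle v(z),y-z\rangle\le\varepsilon|y-z|\quad\text{for } z\in Z\cap U,\ y\in S\cap U. \tag{4.1}$$
It is *strict* if this holds at every $x\in Z$.

LEMMA 4.2. *If $Z\subseteq S$ is locally closed and $v$ is a strict field on $Z$, then a single valid $C^1$ function realizes $v(z)$ at every $z\in Z$.*

*Proof.* Let $Z$ be nonempty and closed in the open set $\Omega$. For $y,z\in Z$,
$$\langle v(z),y-z\rangle=-\langle v(y),z-y\rangle+\langle v(z)-v(y),y-z\rangle.$$
Together with (4.1), this shows that $\langle v(z),y-z\rangle=o(|y-z|)$ as $y,z$ tend to a common point of $Z$. By Whitney's extension theorem [25], there is an $h\in C^1(\Omega)$ with $h=0$ and $\nabla h=v$ on $Z$.

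Let $\Omega_1=\Omega\setminus Z$ and $\delta(y)=\operatorname{dist}(y,R^n\setminus\Omega_1)$. For $y$ near a point $x\in Z$, we have $\delta(y)=|y-z|$ for some $z\in Z$. Expanding $h$ about $z$ and using (4.1) gives
$$h^+(y)=o(\delta(y))\quad\text{as } y\to x \text{ in } S\cap\Omega_1, \tag{4.2}$$
where $h^+=\max(h,0)$.

Take a Whitney partition of unity $\{\varphi_j\}$ on $\Omega_1$ [24, Chap. VI]. Its supports are compact, locally finite and of bounded overlap. On the support of $\varphi_j$, the function $\delta$ is comparable to the diameter of that support, and $|\nabla\varphi_j|\le c/\delta$. Let $m_j$ be the maximum of $h^+$ on $S\cap\operatorname{supp}\varphi_j$, or zero if this set is empty. Define
$$w=\sum m_j\varphi_j\ \text{ on }\Omega_1,\qquad w=0\ \text{ on } Z.$$
Then $w\ge h$ on $S\cap\Omega$.

By (4.2), as $y\to x\in Z$ in $\Omega_1$, every $m_j$ with $y\in\operatorname{supp}\varphi_j$ is $o(\delta(y))$. Hence $w(y)=o(\delta(y))$ and $\nabla w(y)\to0$. Thus $w\in C^1(\Omega)$ and $\nabla w=0$ on $Z$. Applying Lemma 4.1 to $h-w$ gives the required function. ∎

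LEMMA 4.3. *Suppose $N$ is steady along the locally closed set $Y$, and each $N(x)$, $x\in Y$, is generated by $\nu$ vectors. Then there are finitely many strict fields, on locally closed subsets of $Y$, whose values generate $N(x)$ at each $x\in Y$.*

*Proof.* By (b) of Definition 2, every continuous field of normals on a subset of $Y$ is strict. So only continuous generators have to be found.

If $z_k\to x$ in $Y$ and $v_k\in N(z_k)$ tends to $v$, passage to the limit in (b) gives $v\in N(x)$. Together with (a), this says that $N$ is continuous on $Y$ as a set-valued map.

Put $L(x)=N(x)\cap(-N(x))$. Its dimension is upper semicontinuous, so its finitely many level sets are locally closed. Restrict attention to one of them. There $L$ is continuous. The cone $P(x)=N(x)\cap L(x)^\perp$ is the orthogonal projection of $N(x)$ on $L(x)^\perp$, so it too is continuous. It is pointed and has $e(x)\le\nu$ extreme rays.

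We claim that each unit extreme vector $w$ of $P(x)$ is a limit of unit extreme vectors of $P(z)$ as $z\to x$. Let $z_k\to x$, and choose $w_k\in P(z_k)$ tending to $w$. Write $w_k=\sum_{j=1}^{\nu}w_{kj}$, where each term is zero or lies on an extreme ray. The terms are bounded, since otherwise normalization would give vectors of the pointed cone $P(x)$, not all zero, with sum zero. Along a subsequence they therefore converge to vectors of $P(x)$ with sum $w$. These limits are nonnegative multiples of $w$, and one of them is nonzero. This proves the claim.

It follows that $e$ is lower semicontinuous, and we may restrict attention to one of its level sets, which is again locally closed. Surround the unit extreme vectors of $P(x)$ by disjoint open balls. For $z$ near $x$, each ball contains at least one unit extreme vector of $P(z)$, and hence exactly one. By the claim, this vector depends continuously on $z$. Adding a local frame of $L$ and its negative, we obtain continuous generators of $N$ near each point. Their number is the same everywhere on the level set.

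Every open cover of a subset of $R^n$ has a refinement consisting of $n+1$ families of pairwise disjoint open sets [11]. On the union of each family, the local generators combine into continuous fields. These unions are locally closed, and the lemma follows. ∎

*Proof of Theorem 1.* Steadiness is a local property, so $N$ is steady along each of the locally closed sets $S_j\setminus S_{j+1}$. Sufficiency now follows from Lemmas 4.3 and 4.2.

Conversely, let $g$ be a regular $C^1$ description. Then $\nu=m$ will do. Let $\mathcal D(x)$ be the family of sets $J\subseteq\{1,\dots,m\}$ for which the vectors $\nabla g_i(x)$, $i\in J$, are linearly dependent. For $z\in S$ near $x$, we have $I(z)\subseteq I(x)$ and $\mathcal D(z)\subseteq\mathcal D(x)$. Hence the sets
$$Z_j=\{x\in S:\#I(x)+\#\mathcal D(x)\ge j\}$$
are closed, and both $I$ and $\mathcal D$ are locally constant on $Y=Z_j\setminus Z_{j+1}$.

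Condition (a) holds along $Y$ because the gradients are continuous. For (b), let $z\in Y$ be near $x\in Y$, and let $v\in N(z)$. By Carathéodory's theorem,
$$v=\sum_{i\in J}u_i\nabla g_i(z),\qquad u_i\ge0,\quad J\subseteq I(z),\quad J\notin\mathcal D(z).$$
These gradients are independent at $x$ as well, so $\sum u_i\le c|v|$ with $c$ independent of $z$ and $v$. For $y,z\in S$ sufficiently near $x$ and $i\in I(z)$,
$$\langle\nabla g_i(z),y-z\rangle\le g_i(y)-g_i(z)+\varepsilon|y-z|\le\varepsilon|y-z|. \tag{4.3}$$
This proves (b).

Finally, $S_j\subseteq Z_j$ by induction. Indeed, if this holds for $j$, then $S_j\setminus Z_{j+1}$ is open in $S_j$ and contained in $Y$, so it is deleted at the next step. Since $Z_j$ is empty for large $j$, the depth is finite. ∎

*Proof of Corollary 1.* Let $S$ be the union of sets $S^k$ with regular $C^1$ descriptions $g^k$. Partition $S$ according to which sets $S^k$ contain the point and which of their constraints are active. The pieces are locally closed. On one piece,
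$$N(x)=\bigcap_k\operatorname{cone}\{a_i^k\}_i,\qquad a_i^k=\nabla g_i^k(x),$$
with fixed ranges for the indices.

For arbitrary vectors $a=(a_i^k)$, this intersection has a bounded number of generators $v_j$. For each $k$ we can write $v_j=\sum_iu_{ij}^ka_i^k$ with $u_{ij}^k\ge0$. By (T1), the $v_j$ and $u^k_{ij}$ can be chosen as semialgebraic functions of $a$. By repeated use of (T3), they are continuous on each member of a finite partition into locally closed sets.

Substituting the gradients gives continuous generating fields on finitely many locally closed subsets of $S$. These fields are strict, by (4.3) and because a set $S^k$ which misses a point also misses a neighborhood of it. Lemma 4.2 completes the proof. ∎

LEMMA 4.4. *Let $S$ be tame, and let $v$ be a continuous tame field of normals on a tame $d$-manifold $M\subseteq S$. The points at which $v$ is not strict form a tame set of dimension less than $d$.*

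*Proof.* For positive integers $j,k$, let $F_{jk}$ consist of the $z\in M$ such that
$$\langle v(z),y-z\rangle\le|y-z|/j\quad\text{for all } y\in S \text{ with } |y-z|<1/k.$$
These sets are closed in $M$, and for fixed $j$ they cover $M$. By Baire's theorem, $U_j=\bigcup_k\operatorname{int}_MF_{jk}$ is open and dense, and $\bigcap_jU_j$ is dense. The field is strict at each point of this intersection. The exceptional set is therefore a tame set without interior, and (T2) applies. ∎

*Proof of Theorem 2.* The cone $K(x)$ is always polyhedral. For $C^2$ constraints it consists of proximal normals, by Taylor's formula. This proves necessity in both parts.

Suppose every $N(x)$ is polyhedral. The unit extreme vectors of the cones $P(x)$, defined as in Lemma 4.3, form a tame family of finite sets. By (T1), there are therefore an integer $\nu$ and tame maps $v_1,\dots,v_\nu$ on $S$ which generate $N(x)$ everywhere.

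(i) Let $Z\subseteq S$ be closed and tame, of dimension $d$. By (T2), (T3) and Lemma 4.4, the removal of a closed tame set of smaller dimension leaves a $d$-manifold on which all the $v_j$ are strict. Start with $Z=S$ and repeat this step on the removed set. The result is a partition of $S$ into manifolds $M_n,\dots,M_0$, where $M_d$ is empty or of dimension $d$. The set $M_n$ is open in $R^n$, so $N=\{0\}$ on it. On each of the other $n$ manifolds, Lemma 4.2 realizes the $\nu$ fields by $\nu$ valid functions.

(ii) Let $C(x)$ be the least constant for which (2.1) holds for all the $v_j(x)$. This is a tame function. Partition $S$ as before, now so that each $M=M_d$ is of class $C^{k+1}$ and the maps $v_j$ and $C$ are $C^k$ on it. Let $\pi:\Omega\to M$ be a $C^k$ retraction of a tubular neighborhood, and put
$$h_j(y)=\langle v_j(\pi y),y-\pi y\rangle-C(\pi y)|y-\pi y|^2.$$
By (2.1), $h_j\le0$ on $S\cap\Omega$. On $M$ we have $h_j=0$, and also $\nabla h_j=v_j$, because normals to $S$ are orthogonal to the tangent spaces of $M$. Apply Lemma 4.1 to each $h_j$, for $d<n$. ∎

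**5. Proof of Theorem 3.** Cutoff functions are no longer available. Their place is taken by an inequality of Łojasiewicz type.

Let $V$ be an irreducible algebraic set of dimension $d$. There is a polynomial map $p:R^n\to R^{n-d}$, vanishing on $V$, such that
$$\Delta=\det(Dp\,Dp^{T})\ge0 \tag{5.1}$$
does not vanish identically on $V$. The set $V^\circ=\{x\in V:\Delta(x)\neq0\}$ is a $d$-manifold, and $V$ coincides with $\{p=0\}$ near each point of $V^\circ$ [4, §3.3]. Near such a point,
$$\operatorname{dist}(y,V)=O(|p(y)|). \tag{5.2}$$

LEMMA 5.1. *Let $S$ be closed and semialgebraic, and let $V$ be irreducible with $\dim(S\cap V)=\dim V$. Suppose the polynomial vector field $v$ is a proximal normal at almost all points of $S\cap V$. Then a single valid polynomial realizes $v$ at almost all points of $S\cap V$.*

*Proof.* The set $S$ contains a nonempty open subset of $V^\circ$ on which $v$ is normal to $S$, and hence orthogonal to $V^\circ$. If $d=n$, it follows that $v=0$, and there is nothing to prove. Otherwise put
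$$h=\langle\operatorname{adj}(Dp\,Dp^T)\,Dp\,v,\ p\rangle.$$
Then $h=0$ on $V$. On $V^\circ$, the gradient $\nabla h$ is $\Delta$ times the projection of $v$ on the normal space of $V^\circ$. So the polynomial identity $\nabla h=\Delta v$ holds on the open subset just mentioned. By (T4) it holds on all of $V$.

Let $q$ be $|p|^2$ plus the sum of the squares of a set of defining equations of $V$. Then $q>0$ off $V$, while $q$ and $\nabla q$ vanish on $V$. Define $\rho=h^+/q$ on $S\setminus V$, and let $E$ be the set of points near which $\rho$ is unbounded. This is a semialgebraic subset of $S\cap V$.

We claim that $\dim E<d$. If not, $E$ contains a nonempty open subset of $V^\circ$ on which $v$ is proximal. By Baire's theorem, (2.1) holds with one constant on a smaller nonempty open subset $U$. If $y\in S$ is near a point of $U$, a nearest point $z$ of $V$ lies in $U$. Then, by (5.2),
$$h(y)=\Delta(z)\langle v(z),y-z\rangle+O(|y-z|^2)\le O(|y-z|^2)=O(q(y)).$$
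This contradicts $U\subseteq E$.

By (T4), some polynomial $a$ vanishes on $E$ but not identically on $V$. For $t\ge0$ the set
$$\{y:a(y)\ne0,\ |y|^2+a(y)^{-2}\le t\}$$
is compact and misses $E$. Hence $\rho$ is bounded on its intersection with $S\setminus V$. The least nonnegative bound is a nondecreasing semialgebraic function of $t$, so it is at most $C(1+t)^k$ for some $C$ and some integer $k\ge1$. Consequently the polynomial
$$G=a^{2k}h-C\,(1+a^2+a^2|y|^2)^k\,q$$
is nonpositive at the points of $S\setminus V$ where $a\neq0$. It is plainly nonpositive where $a=0$, and it vanishes on $V$. So $G$ is valid.

On $V$ we have $\nabla G=a^{2k}\Delta v$. The factor $a^{2k}\Delta$ is positive outside a proper algebraic subset of $V$. ∎

*Proof of Theorem 3.* Let $g$ be a regular polynomial description. Condition (i) follows from Taylor's formula. At almost all points of $S\cap V$, the active constraints are exactly those which vanish identically on $V$. Their gradients are the fields required in (ii).

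Conversely, assume (i) and (ii). We show by induction on $\dim V$ that, for every algebraic set $V$, finitely many valid polynomials realize generators of $N(x)$ at every point of $S\cap V$. The case $V=R^n$ is the theorem.

The statement is trivial for empty $V$, and we may assume $V$ irreducible. If $\dim(S\cap V)<\dim V$, apply the induction hypothesis to the Zariski closure of $S\cap V$. Otherwise apply Lemma 5.1 to each of the fields in (ii). This settles all points of $S\cap V$ outside a semialgebraic set of smaller dimension. The induction hypothesis applies to the Zariski closure of that set. ∎

*Proof of Corollary 2.* Let the polyhedron be given by affine inequalities $\ell_i\le0$. For a face $F$, let $\ell_F$ be minus the sum of those $\ell_i$ which vanish on $F$. A union $S$ of faces is described by the inequalities $\ell_i\le0$ together with $\prod_F\ell_F\le0$.

Near $x$, the set $S$ coincides with $x+T(S,x)$, so all normals are proximal. The cone $T(S,x)$ is a finite union of polyhedral cones, and it depends only on which $\ell_i$ vanish at $x$. For irreducible $V$, this set of indices is the same at almost all points of $S\cap V$. Thus condition (ii) of Theorem 3 holds with constant fields. ∎

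**6. Proofs of Theorems 4 and 5.** In this section $S$ is compact and semialgebraic. Two known results will be used.

- *The theorem of Scherer and Hol* [23], whose scalar case is due to Putinar [20]. If a symmetric polynomial matrix is positive definite on a set with Archimedean description $g$, it equals $\Sigma_0-\sum g_i\Sigma_i$, where each $\Sigma_i$ has the form $P_i^TP_i$ for a polynomial matrix $P_i$.
- *Finsler's lemma.* If a symmetric matrix $A$ is positive definite on the kernel of a positive semidefinite matrix $A'$, then $A+cA'$ is positive definite for all large $c$.

The first lemma plays the part of the local-global principles in [18] and [22]. It allows the zeros of $F$ to fill a whole fiber.

LEMMA 6.1. *Let $B$ have an Archimedean description in the variables $(y,w)$, with associated cone $Q$. Let the polynomial $F(y)$ be positive at the points of $B$ where $y\ne0$. Suppose*
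$$F-W=y^TA(y,w)\,y,$$
*where $W\in Q$ and the symmetric polynomial matrix $A$ is positive definite at the points of $B$ where $y=0$. Then $F\in Q$.*

*Proof.* By compactness, there is an $\eta>0$ such that $A$ is positive definite on $B\cap\{|y|\le\eta\}$. Choose $b>0$ with $b|y|^2<1$ on $B$, and put $\theta=(1-b|y|^2)^{j}$. For large $j$, the polynomial $H=F-\theta^2W$ is positive on $B\cap\{|y|\ge\eta\}$.

Write $1-\theta^2=|y|^2\beta(y)$, where $\beta$ is a polynomial which is nonnegative on $B$. Then
$$H=y^TA_1y,\qquad A_1=A+\beta W\,\mathrm{Id}.$$
The matrix $A_1$ is positive definite on $B\cap\{|y|\le\eta\}$. At the other points of $B$, it is positive on the line spanned by $y$. This line is the kernel of the positive semidefinite matrix $|y|^2\mathrm{Id}-yy^T$. By Finsler's lemma and compactness,
$$A_2=A_1+c\,(|y|^2\mathrm{Id}-yy^T)$$
is positive definite on all of $B$ for large $c$. The theorem of Scherer and Hol gives $H=y^TA_2y\in Q$. Therefore $F=H+\theta^2W\in Q$. ∎

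The next lemma collects genericity facts of a familiar kind; compare [9] and [10].

LEMMA 6.2. *Let $r\ge1$, and let $X\subseteq S\times R^n$ be semialgebraic.*

(i) *If $\dim X<n$, then for generic $f\in\mathcal P_r$ no pair $(x,\nabla f(x))$ lies in $X$.*

(ii) *Suppose $r\ge2$ and $v$ is a proximal normal at $x$ for every $(x,v)\in X$. Then $\dim X\le n$. If equality holds, there is a nonempty open set of $f\in\mathcal P_r$ having a unique maximizer $x$, with $(x,\nabla f(x))\in X$.*

(iii) *Let $S$ be partitioned into finitely many smooth semialgebraic manifolds. A generic $f\in\mathcal P_r$ has a unique maximizer, and its restriction to the manifold through that point has negative definite Hessian there.*

*Proof.* We may assume $X$ nonempty. The set $X^*=\{(x,f):(x,\nabla f(x))\in X\}$ has dimension $\dim X+\dim\mathcal P_r-n$. Projecting it to $\mathcal P_r$ proves (i).

For (ii), let $(x,v)\in X$ satisfy (2.1). The polynomial $\langle v,y-x\rangle-(C+1)|y-x|^2$ has the unique maximizer $x$. Since $S$ is compact, so does every nearby member of $\mathcal P_r$ with gradient $v$ at $x$. Hence the part of $X^*$ on which $x$ is the unique maximizer of $f$ has the same dimension as $X^*$. This part projects injectively to $\mathcal P_r$, and (ii) follows.

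For (iii), fix $f$. The convex function $a\mapsto\max_S(f+\langle a,\cdot\rangle)$ is differentiable almost everywhere, and at such $a$ the maximizer is unique. By Sard's theorem, for almost every $a$ the restriction of $f+\langle a,\cdot\rangle$ to each manifold has only nondegenerate critical points. The exceptional subset of $\mathcal P_r$ is thus semialgebraic and of measure zero. ∎

*Proof of Theorem 4.* Let $\mathcal N$ and $\mathcal K$ be the graphs of $N$ and $K$. Let $\mathcal N_0$ be the set of pairs in $\mathcal N$ whose normal is proximal. By Lemma 6.2(ii), $\dim\mathcal N_0\le n$. Since $\mathcal N_0$ is dense in $\mathcal N$, (T2) gives $\dim(\mathcal N\setminus\mathcal N_0)<n$.

If $K(x)\ne N(x)$, then $N(x)\setminus K(x)$ is a nonempty open subset of the convex set $N(x)$, and so has the same dimension. Therefore (3.1) is equivalent to
$$\dim(\mathcal N\setminus\mathcal K)<n. \tag{6.1}$$

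Suppose (6.1) fails. Then $\mathcal N_0\setminus\mathcal K$ has dimension $n$. Lemma 6.2(ii) gives an open set of $f$ with $\nabla f(x)\notin K(x)$ at the unique maximizer $x$. No such $f$ is certified. Indeed, in an identity $\max_Sf-f=\sigma_0-\sum\sigma_ig_i$, the polynomials $\sigma_0$ and $\sigma_i$, $i\notin I(x)$, vanish at $x$ together with their gradients. Differentiation would then give $\nabla f(x)\in K(x)$.

Now suppose (6.1) holds. Partition $S$ into smooth semialgebraic manifolds $M$ on which $I(x)$ is constant. For $x\in M$ we have $K(x)\subseteq(T_xM)^\perp$. The pairs $(x,v)\in\mathcal K$ for which $v$ is not interior to $K(x)$, relative to $(T_xM)^\perp$, form a set of dimension less than $n$. Apply Lemma 6.2(i) to this set and to $\mathcal N\setminus\mathcal K$, and apply Lemma 6.2(iii).

It follows that a generic $f$ has a unique maximizer, which we take to be $0\in M$, and that $\nabla f(0)$ is interior to $K(0)$ relative to $(T_0M)^\perp$. Hence the active gradients span $(T_0M)^\perp$, and
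$$\nabla f(0)=\sum_{i\in I(0)}u_i\nabla g_i(0)\quad\text{with all } u_i>0.$$
Put $F=f(0)-f$ and
$$W=-\sum_{i\in I(0)}u_i(1+cg_i)^2g_i\in Q.$$
Then
$$F-W=\Big(F+\sum u_ig_i\Big)+2c\sum u_ig_i^2+O(|y|^3).$$

The expression in parentheses has zero value and gradient at $0$. It equals $F$ on $M$, so its Hessian is positive definite on $T_0M$. The Hessian of $\sum u_ig_i^2$ at $0$ is positive semidefinite with kernel $T_0M$. For large $c$, Finsler's lemma shows that $F-W=y^TA(y)y$ for a symmetric polynomial matrix $A$ with $A(0)$ positive definite. By Lemma 6.1, $F\in Q$. ∎

*Proof of Theorem 5.* The auxiliary variables will be polar coordinates about the members of a partition of $S$.

Partition $S$ into finitely many semialgebraic manifolds $M$, each open in a set $V^\circ$ as in §5, with associated polynomial map $p_M$. To do this, take the components $V$ of largest dimension of the Zariski closure of $S$. For each, take the interior of $S\cap V^\circ$ in $V^\circ$, less the other components. The rest of $S$ has smaller dimension and is treated in the same way.

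For each $M$ of dimension less than $n$, and each $y\in S$, put
$$s_M(y)=|p_M(y)|^{1/2},\qquad u_M(y)=p_M(y)/|p_M(y)|,$$
with $u_M(y)=0$ where $p_M(y)=0$. Let $\hat S$ be the closure of the joint graph of all these maps. It is compact and semialgebraic, and it projects onto $S$. On $\hat S$,
$$p_M=s_M^2u_M,\qquad |p_M|^2=s_M^4,\qquad s_M^2(1-|u_M|^2)=0,\qquad |u_M|\in\{0,1\}. \tag{6.2}$$

By (T4), $\hat S$ is a finite union of compact sets with polynomial descriptions. Introduce squared slack variables for each of them, and set unused variables equal to zero. This exhibits $\hat S$ as the projection of a compact algebraic set $B$. With one more slack variable, we may assume that $B$ lies on a sphere about the origin. Describe $B$ by generators of its ideal, taken with both signs. This description is Archimedean, and $Q$ consists of the polynomials which agree on $B$ with a sum of squares.

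The pairs $(z,v')$ with $z\in M$ and $v'$ a proximal normal at $z$ form a semialgebraic subset of the normal bundle of $M$, which is an $n$-manifold. Outside a set of dimension less than $n$, this subset is open in the bundle and the least constant in (2.1) is continuous. By Lemma 6.2, a generic $f$ therefore has these properties:

- it has a unique maximizer, which we translate to $0\in M$;
- the Hessian of $f|_M$ at $0$ is negative definite;
- inequality (2.1) holds, with one constant, for all pairs $(z,v')$ of the normal bundle near $(0,\nabla f(0))$.

Put $F=f(0)-f$. If $\dim M=n$, Lemma 6.1 applies with $W=0$. Otherwise omit the subscript $M$, and write $\nabla F(0)=Dp(0)^T\lambda$.

Let $y\in S$ be near $0$, with $p(y)\ne0$, and let $z\in M$ be a nearest point of $\{p=0\}$. Fix a small $\eta>0$, and put
$$\lambda'=\lambda-\eta\,u(y),\qquad v'=-Dp(z)^T\lambda'.$$
By the third property and (5.2),
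$$\langle\lambda',p(y)\rangle=-\langle v',y-z\rangle+O(|y-z|^2)\ge-O(|p(y)|^2).$$
Dividing by $|p(y)|$ gives $\langle\lambda,u(y)\rangle\ge\eta-O(|p(y)|)$. Hence at each point of $B$ with $y=0$, either $u=0$, or $|u|=1$ and $\langle\lambda,u\rangle\ge\eta$. In both cases
$$s=0,\qquad \langle\lambda,u\rangle+1-|u|^2>0. \tag{6.3}$$

The polynomial $F-\langle\lambda,p\rangle$ has zero value and gradient at $0$, and it equals $F$ on $M$. By Finsler's lemma, there is a $c$ such that
$$F-\langle\lambda,p\rangle+c|p|^2=y^TA_0(y)\,y$$
with $A_0(0)$ positive definite. By (6.3) and compactness, the polynomial
$$\omega=\langle\lambda,u\rangle+1-|u|^2-cs^2+c'|y|^2$$
is positive on $B$ for large $c'$. Putinar's theorem gives $\omega\in Q$. By (6.2),
$$W=\langle\lambda,p\rangle-c|p|^2+c's^2|y|^2$$
agrees with $s^2\omega$ on $B$, so $W\in Q$. Finally,
$$F-W=y^T\big(A_0(y)-c's^2\,\mathrm{Id}\big)y,$$
and the matrix is positive definite at the points of $B$ with $y=0$, since $s=0$ there. Lemma 6.1 gives $F\in Q$. ∎

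**7. Remarks.**

*Remark 1.* The conditions in Theorems 1 and 2 are distinct.

- A solid circular cone in $R^3$ has no regular description, because the normal cone at its vertex is not polyhedral.
- The cusp $x_2^2=x_1^3$ has a regular $C^1$ description. It has no regular $C^2$ description, because the normal $(0,1)$ at the origin is not proximal.
- Let $S$ be a plane convex body whose corners are dense in its boundary. Every normal cone has at most two generators. However, condition (a) fails along every open boundary arc, so each $S_j$ contains the whole boundary. Thus $S$ has no regular $C^1$ description, and finite depth cannot be omitted from Theorem 1.

*Remark 2.* Consider
$$S=\{x\in R^3:\ 0\le x_1\le1,\ 1\le x_3\le2,\ x_2^2\le x_3x_1^2\}.$$
Let $\phi$ be a smooth positive function equal to $\sqrt t$ on $[1,2]$. The constraints $\pm x_2\le\phi(x_3)x_1$, $x_1\le1$, $1\le x_3\le2$ describe $S$, and their active gradients are independent everywhere.

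At $(0,0,t)$, $1<t<2$, the normal cone has the extreme vectors $(-\sqrt t,\pm1,0)$. Suppose a polynomial description were Lagrange regular at infinitely many of these points. Then one of its gradients would supply polynomials $a,b$, with $b\neq0$, satisfying $a(t)^2=t\,b(t)^2$. This is impossible, since the degrees of the two sides have different parity. Hence (3.1) fails, with $e=2$, for every polynomial description of $S$.

For a set with interior, finite convergence of Lasserre's method implies attainment. Indeed, the nonzero $g_i$ are all negative on some closed ball, which bounds the $\sigma_i$ of a given degree. So for every Archimedean description of this set, finite convergence fails for an open set of quadratic objectives. The auxiliary variables in Theorem 5 are therefore indispensable.

*Remark 3.* If a description is regular and $T(S,x)$ is convex, taking polars shows that Abadie's qualification [1] holds at $x$. Hence a closed tame set has a $C^1$ description satisfying that qualification everywhere if and only if all its cones of tangents are convex polyhedral cones.

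*Remark 4.* Inequalities may be needed even to regularize an equation. The normal cones of the curve $x_2(x_2-x_1^2)=0$ are all lines, so Theorem 2 applies. Yet, by the implicit function theorem, every $C^1$ function which vanishes on the curve has zero gradient at the origin.

*Remark 5.* The theorems assert existence, and no claim of efficiency is made. A regular description has at least as many constraints as any normal cone has extreme rays. No bound is given for the degrees in Theorems 3–5. For closed sets which are not tame, regular descriptions of class $C^2$ or higher are not characterized here.
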